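# Composable Multi-Objective Samples of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *multi-objective sample* supports segment sum estimates for every function in a family $F$, each with the quality of a dedicated weighted sample of size $k$. Cohen showed that when $F$ is the family of monotone functions of key weights, there is a composable sample of expected size $k\ln n$, which is asymptotically what an offline scheme needs.

We extend this theorem to every family of nonnegative functions. One simple scheme, under any sequence of merges and for every outcome of its coins, stores at most $1+(1+2/\sqrt k)^2\,\mathrm{OPT}$ keys. Here $\mathrm{OPT}$ is the worst-case expected size of the best offline sample. There is no further dependence on the number of keys, or on the size or dimension of $F$. Bottom-$k$ samples, in contrast, can be quadratically larger than necessary. We also improve both of Cohen's universal samples. For monotone statistics we keep each key with probability at most $1+1/k$ times her lower bound. For capping statistics we reduce the leading constant from $e$ to the optimal $1/4$.

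## 1 Introduction

Large data sets are usually produced in pieces, as a stream or at many sites. A sample of such data is most useful when it is *composable*, so that samples of the pieces can be merged without revisiting the data.

Let $D$ be a set of $n$ keys, where key $x$ has a value $w_x$, such as a weight, a point, or a row of a matrix. Different keys may have equal values. A nonnegative function $f$ of the values gives $f_x=f(w_x)$, and a *segment* $H\subseteq D$ has the statistic
$$f(H)=\sum_{x\in H}f_x .$$
For a family $F$ and a parameter $k$, we seek one sample with unbiased estimates such that
$$\mathrm{var}[\hat f(H)]\le \frac{f(H)\,f(D)}{k}\qquad\text{for all } f\in F,\ H\subseteq D. \tag{1}$$
Equivalently, the coefficient of variation is at most $1/\sqrt{qk}$, where $q=f(H)/f(D)$.

Cohen [1], building on [2], studied two general constructions. Multi-objective pps samples have size within a factor of two of the optimum, but composing them requires the exact total $f(D)$ of every $f\in F$. Multi-objective bottom-$k$ samples need no totals, but can be much larger. The central theorem of [1] is that for monotone functions one can have both properties: the bottom-$k$ sample has expected size at most $k\ln n$, and this order is necessary. Its proof relies on the ordering of keys by weight.

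We show that no structure is needed. Write $\mathrm{OPT}_k(n)$ for the expected size that an offline scheme needs to satisfy (1) on a worst-case data set of at most $n$ keys.

| Objectives | Bottom-$k$ sample [1] | This paper |
|---|---|---|
| any $F$ | can be $\Omega(n)$ when $\mathrm{OPT}_k(n)=O(k\sqrt n)$ (Section 5) | always at most $1+(1+2/\sqrt k)^2\,\mathrm{OPT}_k(n)$ |
| monotone: probability of keeping the $i$th heaviest key | $\min\{1,\frac{k+1}{i}\}$ | at most $\frac{k+1}{k+i}$; the lower bound is $\frac{k}{k+i}$ |
| capping, with ratio $R$ between extreme weights | expected size at most $ek\ln R$ | $(1+O(k^{-1/2}))\,k(1+\frac14\ln R)$, which is tight |

Our scheme decides which keys it can thin out by consulting its own estimates. This idea has several precedents. VarOpt [3] resamples from adjusted weights for a single objective. Kyng et al. [4] resample a spectral sparsifier by its own leverage scores, and Braverman et al. [5] estimate clustering sensitivities with the help of the current coreset. Wang et al. [6] recently matched offline coreset sizes in streams, up to polylogarithmic factors, for Euclidean clustering and subspace embeddings. The schemes in [4, 5, 6] keep the summary accurate for all objectives simultaneously. That is a stronger requirement than (1), and for a general $F$ it can force linear size even when $\mathrm{OPT}$ is small.

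Kenneth-Mordoch and Sapir [7] analyze self-weighted sampling one function at a time, as we do. Their samples are online: a stored key is never dropped, and the size grows with the logarithm of the range of the totals. To our knowledge, no earlier composable scheme is within a constant factor of $\mathrm{OPT}$ for all families.

Our elementary step, a fair transfer of weight between two keys, comes from pivotal sampling and dependent rounding [8, 9]. It was used for summarization in [10]. What we add is a test for when a key may take part, and an analysis showing that the test loses almost nothing although many of the estimates it consults may be wrong.

### 1.1 Organization

Section 2 reviews the offline optimum. Section 3 presents the scheme and proves the main result, Theorem 3.1. Section 4 gives a variant with exponential concentration. Section 5 shows that bottom-$k$ samples do not achieve our bound. Sections 6 and 7 return to the universal monotone and capping samples of [1], and Section 8 concludes.

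## 2 Multi-objective samples (offline)

### 2.1 Estimators

The *base probability* of a key, also called its sensitivity [11], and the *overhead* of a data set are
$$s_x(D)=\sup_{f\in F:\ f(D)>0}\frac{f_x}{f(D)},\qquad h(D)=\sum_{x\in D}s_x(D).$$
An empty supremum is $0$. Neither quantity changes if we add nonnegative combinations of its members to $F$.

Our samples give each key a random *multiplicity* $a_x\ge0$, with $a_x=0$ for keys outside the sample $S$. The estimate is $\hat f(H)=\sum_{x\in H}a_xf_x$. It is unbiased and satisfies (1) whenever
$$\mathsf E[a_x]=1,\qquad \mathrm{cov}[a_x,a_y]\le0\ \ (x\ne y),\qquad \mathrm{var}[a_x]\le\frac1{k\,s_x(D)}. \tag{2}$$
Indeed, the variance is then at most $\sum_{x\in H}f_x^2\,\mathrm{var}[a_x]\le\sum_{x\in H}f_x f(D)/k$.

### 2.2 Lower bound on sample size

Define
$$\mathrm{opt}_k(D)=\sum_{x\in D}\frac{k\,s_x(D)}{1+k\,s_x(D)},\qquad \mathrm{OPT}_k(n)=\sup_{|D|\le n}\mathrm{opt}_k(D).$$
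The lower bound in the next lemma is from [1, Section 3].

**Lemma 2.1.** *Consider schemes with unbiased estimates that are zero on segments with no sampled key. The smallest expected size of such a scheme that satisfies (1) on $D$ is $\mathrm{opt}_k(D)$.*

*Proof.* Suppose $x$ is sampled with probability $p_x$, and let $f_x>0$. By Cauchy–Schwarz and (1),
$$f_x^2\le p_x\,\mathsf E[\hat f(\{x\})^2]\le p_x\big(f_x^2+f_xf(D)/k\big).$$
Taking the supremum over $f$ gives $p_x\ge ks_x/(1+ks_x)$. Conversely, sample keys independently with these probabilities and set $a_x=1/p_x$ on the sample. Then (2) holds for all keys with $s_x>0$, and the other keys contribute to no statistic. ∎

Clearly $\mathrm{opt}_k(D)\le kh(D)$. Replacing each key by $m$ copies changes $\mathrm{opt}_k$ to $\sum_x ks_x/(1+ks_x/m)$. Hence
$$\lim_{n\to\infty}\mathrm{OPT}_k(n)=k\sup_Dh(D). \tag{3}$$

**Side note:** The size of a composable sample cannot be bounded throughout by $\mathrm{opt}_k$ of the final data set. Take $n$ distinct values and, as in [1], the indicators of all subsets of $n/2$ values. Then $h(D)=2$, but in a piece with $n/2$ keys every base probability is $1$.

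## 3 A composable sample for every family

### 3.1 Sampling algorithm

Fix $k\ge3$ and let $K=\lceil k+4\sqrt k\,\rceil$, so that $K\ge10$. A *summary* is a set $S$ of keys, stored with their values and multiplicities. Multiplicities are positive multiples of $1/K$. The summary of a single key $x$ has $a_x=1$.

A key $x\in S$ is *light* if
$$\big(K(a_x-1)+\lceil a_x\rceil\big)\,f_x\le\hat f(S)\qquad\text{for all } f\in F, \tag{4}$$
and is *heavy* otherwise. The test depends only on the summary. A key with $a_x<1$ is always light, since the coefficient on the left is then at most $0$.

> **Algorithm 1: Merging the summaries of two disjoint data sets**
>
> 1. Let $S$ be the union of the two summaries.
> 2. While $S$ has at least two light keys, perform a *move*:
>    - Choose any two light keys $x,y$, and let $\Delta=\lceil\min\{a_x,a_y\}\rceil/K$.
>    - By a fair coin, add $\Delta$ to one of $a_x,a_y$ and subtract it from the other.
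>    - Delete a key whose multiplicity is $0$.

A stream is processed by merging with single keys.

**Theorem 3.1.** *Let $F$ be any family of nonnegative functions, and let $D$ be a fixed data set of $n$ keys. Build a summary $S$ of $D$ from single keys by any sequence of merges. The merges and the pairs $x,y$ may be chosen depending on earlier coins. Then:*

1. *For every outcome of the coins, every summary returned by a merge has at most*
$$1+\Big(1+\frac2{\sqrt k}\Big)^2\,\mathrm{OPT}_k(n)$$
*keys. The supremum defining $\mathrm{OPT}_k(n)$ may be restricted to data sets whose values occur in $D$.*
2. *The final multiplicities satisfy (2) and sum to $n$. In particular, (1) holds for all nonnegative combinations of functions in $F$.*
3. *The expected number of moves, over all merges, is at most $8K^2n$.*

The proof treats the two directions of error in (4) separately. Underestimates make keys heavy, and so threaten only the size. We bound the size deterministically, by rounding the summary to a data set. An overestimate of one function threatens only the guarantee for that function, so no union bound over $F$ is needed.

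**Computation:** The algorithm accesses $F$ only to evaluate $\sup_f f_x/\hat f(S)$ on the current summary. This is a prefix sum computation for monotone and capping functions, and a leverage score computation for least squares. For other families it may be expensive, and Section 4 shows that upper bounds suffice.

### 3.2 Basic properties

List the moves of all merges in one sequence, and let $T$ be their number. Let $a_x(t)$ be the multiplicity of $x$ after $t$ moves, in whichever summary currently covers $x$. Thus $a_x(0)=1$, and we set $a_x(t)=a_x(T)$ for $t>T$.

If $a$ is a positive multiple of $1/K$, then $\lceil a\rceil/K\le a$. So multiplicities stay nonnegative. Moves preserve their sum, and therefore each $a_x(t)$ is a martingale with values in $[0,n]$.

**Lemma 3.2.** $\mathsf E[T]\le8K^2n$.

*Proof.* The potential $\sum_x\sqrt{a_x(t)}$ starts at $n$ and is nonnegative. Consider a move, let $a$ be the smaller of the two multiplicities, and put $\rho=\Delta/a\le1$. Since $\frac12(\sqrt{1+\rho}+\sqrt{1-\rho})\le1-\rho^2/8$, the term of that key drops in expectation by at least
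$$\frac{\sqrt a\,\rho^2}{8}=\frac{\lceil a\rceil^2}{8K^2a^{3/2}}\ge\frac1{8K^2}.$$
By concavity, the term of the other key does not increase in expectation. ∎

This proves part 3. The next lemma is the usual negative correlation property of pairwise rounding [9].

**Lemma 3.3.** *Let $\ell_x$, for $x\in D$, be affine functions whose slopes are all nonnegative or all nonpositive. If all the values $\ell_x(a_x(t))$ are nonnegative, then the next move does not increase $\prod_x\ell_x(a_x(t))$ in expectation.*

*Proof.* Let the move involve $x$ and $y$, with slopes $\beta_x$ and $\beta_y$. The terms linear in $\Delta$ have mean zero. The expected change is therefore $-\Delta^2\beta_x\beta_y\prod_{z\ne x,y}\ell_z(a_z(t))\le0$. ∎

In particular, $a_x(t)a_y(t)$ is a bounded supermartingale for $x\ne y$. This gives the first two conditions of (2).

### 3.3 Sample size

**Lemma 3.4.** *A summary of at most $n$ keys has at most $\frac{K+3}{K}\,\mathrm{OPT}_K(n)$ heavy keys.*

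*Proof.* Fix the summary. Its multiplicities have an integer sum, which is at most $n$. By dependent rounding of their fractional parts [9], there are random integers $b_x\in\{\lfloor a_x\rfloor,\lceil a_x\rceil\}$ with the same sum, such that $\mathsf E[b_x]=a_x$ and $\mathsf E[b_xb_y]\le a_xa_y$ for $x\ne y$. Let $D'$ be a data set with $b_x$ keys of value $w_x$ for each $x\in S$.

Consider a heavy key $x$ and a function $f$ that violates (4) for it. Then $f_x>0$ and $a_x\ge1$. The copies of $x$ contribute at least $Kf_xb_x/Y$ to $\mathrm{opt}_K(D')$, where $Y=Kf_x+f(D')$. Since $\mathsf E[b_x^2]\le a_x(a_x+1)$,
$$\mathsf E[b_xY]\le a_x\big((K+1)f_x+\hat f(S)\big)\le a_xf_x\big(Ka_x+\lceil a_x\rceil+1\big)\le(K+3)\,a_x^2f_x .$$
The second inequality uses the violation of (4), and the third uses $a_x\ge1$. By Cauchy–Schwarz,
$$\mathsf E\Big[\frac{Kf_xb_x}{Y}\Big]\ge\frac{Kf_x\,(\mathsf E[b_x])^2}{\mathsf E[b_xY]}\ge\frac K{K+3}.$$
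Summing over the heavy keys and using $\mathrm{opt}_K(D')\le\mathrm{OPT}_K(n)$ completes the proof. ∎

A merge ends with at most one light key. Term by term, $\mathrm{opt}_K\le(K/k)\,\mathrm{opt}_k$. Also $K+3\le(\sqrt k+2)^2$. Part 1 of the theorem follows.

### 3.4 Estimation quality

Fix $f\in F$ with $\mu=f(D)>0$, and define
$$M_t=\sum_{x\in D}a_x(t)f_x,\qquad M^*=\max_tM_t .$$
Suppose that move $t+1$ involves $x$ and takes place in the summary $S$. It raises $a_x$ by at most $\lceil a_x(t)\rceil/K$. Since $x$ is light and $\hat f(S)\le M_t$, we get $K(a_x(t+1)-1)f_x\le M_t$. Considering the last move that involved $x$, if there was one, we obtain for all $x$ and $t\ge1$
$$(a_x(t)-1)\,f_x\le\frac1K\max_{t'<t}M_{t'} . \tag{5}$$

The multiplicity of a key is thus controlled by $M^*$, which is itself correlated with that multiplicity. The following lemma bounds the two jointly. Let $\psi(r)=e^{1-1/r}/r$.

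**Lemma 3.5.** *For every $r>1$ and every key $z$,*
$$\Pr[M^*\ge r\mu]\le\psi(r)^K,\qquad \mathsf E\big[a_z(T)\,\mathbf 1\{M^*\ge r\mu\}\big]\le r\,\psi(r)^K .$$

*Proof.* Let $\tau$ be the first time at which $M_t\ge r\mu$, with $\tau=\infty$ if there is none. Put $B=r\mu/K$ and $Y_x(a)=(a-1)f_x/B$. By (5), $Y_x(a_x(t))\le1$ for all $t\le\tau$.

For $f_x>0$, let $\ell_x$ be the affine function that agrees with $a\mapsto r^{Y_x(a)}$ at $a=0$ and at $a=1+B/f_x$. For $f_x=0$, let $\ell_x\equiv1$. Each $\ell_x$ is nondecreasing and is positive on $[0,\infty)$. By convexity,
$$\ell_x(a_x(t))\ge r^{Y_x(a_x(t))}\qquad\text{for } t\le\tau. \tag{6}$$

We bound $\ell_x(1)$ as in the proof of Bennett's inequality [12]. With $u=f_x/B$, we have $\ell_x(1)=\mathsf E[r^V]$, where $V\in\{-u,1\}$ has mean $0$ and second moment $u$. The function $(e^y-1-y)/y^2$ is increasing, so $r^V\le1+V\ln r+V^2(r-1-\ln r)$. Thus $\ell_x(1)\le\exp(u(r-1-\ln r))$. Since $\mu/B=K/r$, every $J\subseteq D$ satisfies
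$$\prod_{x\in J}\ell_x(1)\le\exp\Big(\frac Kr\,(r-1-\ln r)\Big). \tag{7}$$

By Lemma 3.3, $\prod_{x\in D}\ell_x(a_x(t))$ is a nonnegative supermartingale. If $\tau<\infty$, then
$$\sum_xY_x(a_x(\tau))=\frac{M_\tau-\mu}{B}\ge\frac{K(r-1)}r .$$
Optional stopping, (6) and (7) give
$$\Pr[\tau<\infty]\le\exp\Big(\frac Kr\big(r-1-\ln r-(r-1)\ln r\big)\Big)=\psi(r)^K .$$

For the second bound, use instead $a_z(t)\prod_{x\ne z}\ell_x(a_x(t))$. This is also a nonnegative supermartingale by Lemma 3.3, and (7) bounds its initial value. Omitting $z$ reduces the sum of the $Y_x$ at time $\tau$ by at most $1$, which costs a factor of $r$. Hence
$$\mathsf E[a_z(\tau)\mathbf 1\{\tau<\infty\}]\le r\,\psi(r)^K .$$
Since $a_z(t)$ is a bounded martingale, we may replace $a_z(\tau)$ by $a_z(T)$. ∎

**Lemma 3.6.** *For every key $z$, $\ f_z\,\mathrm{var}[a_z(T)]\le\mu/k$.*

*Proof.* Write $a_z=a_z(T)$. By $\mathsf E[a_z]=1$, (5) and Lemma 3.5,
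$$f_z\,\mathrm{var}[a_z]=\mathsf E[a_z(a_z-1)f_z]\le\frac{\mathsf E[a_zM^*]}K\le\frac\mu K\Big(1+\int_1^\infty r\,\psi(r)^K\,dr\Big).$$
Substitute $v=1/r$ and use $K!\le\sqrt{2\pi K}\,(K/e)^Ke^{1/(12K)}$. For $K\ge10$, the integral equals
$$e^K\!\int_0^1v^{K-3}e^{-Kv}\,dv\le\frac{e^K(K-3)!}{K^{K-2}}\le\sqrt{\frac{2\pi}K}\cdot\frac{e^{1/(12K)}K^2}{(K-1)(K-2)}\le\frac4{\sqrt K}.$$
Finally, $k(1+4/\sqrt K)\le k+4\sqrt k\le K$. ∎

Taking the supremum over $f$ gives the last condition of (2). This completes the proof of Theorem 3.1.

## 4 Concentration

A sample of the optimal size $\mathrm{opt}_k(D)$ omits even a dominant key with probability about $1/k$, so its estimates need not be exponentially concentrated. A stricter test restores concentration, and it needs only upper bounds on base probabilities.

Suppose that for each summary we can compute numbers
$$\pi_x\ge\sup_{f:\ \hat f(S)>0}\frac{a_xf_x}{\hat f(S)}\qquad\text{with}\qquad\sum_{x\in S}\pi_x\le\bar h .$$
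With exact values we can take $\bar h=\sup_{|D'|\le Kn}h(D')$. This is because $Ka_x$ copies of each $x$ form a data set with overhead $\sum_x\pi_x$.

**Theorem 4.1.** *Run Algorithm 1, treating a key as light only when $\pi_x\le1/(K+1)$. Then every returned summary has at most $1+(K+1)\bar h$ keys, and parts 2 and 3 of Theorem 3.1 hold. Moreover, for $f\in F$, a segment $H$ with $q=f(H)/f(D)>0$, and $0<\delta\le1$,*
$$\Pr\big[\,|\hat f(H)-f(H)|\ge\delta f(H)\,\big]\le3\exp(-\delta^2qk/12).$$

*Proof.* All keys but one of a returned summary have $\pi_x>1/(K+1)$, which gives the size. Since $K(a-1)+\lceil a\rceil\le(K+1)a$, the new test implies (4). Sections 3.2 and 3.4 used only that moved keys satisfy (4), so they still apply.

Let $\tau$ be the first time at which $M_t\ge2\mu$. Lemma 3.5 gives $\Pr[\tau<\infty]\le(\sqrt e/2)^K\le e^{-K/6}$.

A key with $f_x>2\mu/K$ does not move up to time $\tau$, because its first move, from $a_x=1$, requires $(K+1)f_x\le M_t<2\mu$. Let $J$ be the set of the other keys of $H$, and put $B=4\mu/K$. By (5), keys of $J$ have $a_x(t)f_x\le B$ for $t\le\tau$. Define
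$$Y=\frac1B\sum_{x\in J}a_x(\min\{\tau,T\})f_x,\qquad \nu=\frac{f(J)}B\le\bar\nu=\frac{f(H)}B=\frac{qK}4 .$$

For real $\theta$, apply Lemma 3.3 with $\ell_x(a)=1+(e^\theta-1)af_x/B$ for $x\in J$, and $\ell_x\equiv1$ otherwise. Up to time $\tau$, the factor of $x\in J$ is at least $e^{\theta a_x(t)f_x/B}>0$. Hence $\mathsf E[e^{\theta Y}]\le e^{(e^\theta-1)\nu}$, and so
$$\mathsf E[e^{\theta(Y-\nu)}]\le e^{(e^\theta-1-\theta)\bar\nu}.$$
Taking $\theta=\pm\ln(1+\delta)$ gives $\Pr[|Y-\nu|\ge\delta\bar\nu]\le2e^{-\delta^2\bar\nu/3}$. When $\tau=\infty$, the error of the estimate is $B(Y-\nu)$. Adding the two failure probabilities proves the claim. ∎

By (3), for families of bounded overhead this variant, with exact $\pi_x$, is still optimal up to a factor $1+O(k^{-1/2})$ as $n\to\infty$.

**ForAll guarantees:** Suppose that $F$ consists of nonnegative combinations of $m$ functions. A union bound over these shows that with $k=12\epsilon^{-2}\ln(3m/\delta)$, with probability at least $1-\delta$, all totals $f(D)$ are estimated within relative error $\epsilon$.

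**Metric and linear objectives:** For $\kappa$-median and $\kappa$-means costs in any metric space, $\bar h=O(\kappa)$ [13]. For the functions $\langle w_x,v\rangle^2$ on $\mathbb R^d$, the exact $\pi_x$ are leverage scores, so $\bar h=d$. We obtain composable samples of $O(\kappa k)$ points and of $1+(K+1)d$ rows that support all segments.

## 5 Bottom-$k$ versus optimal sample size

The multi-objective bottom-$k$ sample draws independent $u_x\sim U[0,1]$ and sets $r_x=u_x$ (priority) or $r_x=-\ln(1-u_x)$ (ppswor). It keeps each key that has one of the $k$ smallest ratios $r_x/f_x$ for some $f\in F$.

**Theorem 5.1.** *Let the values be $1,\dots,n$, with $n\ge2$, and let $F$ be the set of all permutations of these values. Every data set has overhead at most $2\sqrt n$. On the data set with one key of each value, the bottom-$k$ sample has expected size at least $n/e$ for every $k\ge1$.*

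*Proof.* Let $m_1\ge m_2\ge\dots\ge m_n$ be the numbers of keys having each value. By the rearrangement inequality, $f(D)\ge\sum_jjm_j$ for every $f\in F$. Keys that share a value contribute at most $1$ to $h(D)$ in total, so the groups $j\le\sqrt n$ contribute at most $\sqrt n$. The other groups contribute at most
$$\frac{n\sum_{j>\sqrt n}m_j}{\sum_jjm_j}\le\sqrt n .$$

For the second claim fix a key $x$, and let $u_{(1)}<\dots<u_{(n-1)}$ be the numbers drawn by the other keys. Choose $f$ with $f_x=n$ that assigns $j$ to the key with $u_{(j)}$. Since $r_y\ge u_y$, the key $x$ has the smallest ratio whenever $u_{(j)}>r_xj/(n-1)$ for all $j$.

Daniels' theorem [14] states that the order statistics of $m$ independent uniform variables satisfy $u_{(j)}>tj/m$ for all $j$ with probability $1-t$, for $t\in[0,1]$. So $x$ is sampled with probability at least $\mathsf E[\max\{0,1-r_x\}]$. This equals $1/2$ for priority and $1/e$ for ppswor. ∎

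On this family our samples have $O(k\sqrt n)$ keys.

## 6 The universal sample for monotone statistics

Let the values be weights and let $F$ consist of all nonnegative nondecreasing functions. Order the keys by nonincreasing weight, breaking ties by key identifier. The $i$th key has $s_x\le1/i$, with equality when weights are distinct [1]. Therefore
$$\mathrm{OPT}_k(n)=\sum_{i=1}^n\frac k{k+i}\le k\ln(1+n/k).$$

Theorem 3.1 thus gives a sample that never exceeds $1+(\sqrt k+2)^2\ln(1+n/k)$ keys. For the expected size, the ordering lets us reduce the loss from $O(k^{-1/2})$ to $1/k$. We run a Morris counter [15] along the sorted keys and keep those that increment it. The estimator is the historic inverse probability estimator of [16].

> **Algorithm 2: Universal monotone sampling by a counter**
>
> 1. Hash each key to an independent $u_x\sim U[0,1]$, and set $p\gets1$.
> 2. For each key $x$ in order: if $u_x\le p$, add $x$ to the sample with $a_x=1/p$, and set $p\gets pk/(k+1)$.

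**Theorem 6.1.** *For $k\ge2$, the sample $S(D)$ of Algorithm 2 has the following properties.*

1. *It satisfies (2).*
2. *The $i$th key is sampled with probability at most $(k+1)/(k+i)$. Hence $\mathsf E|S(D)|\le(1+1/k)\,\mathrm{OPT}_k(n)$.*
3. *$S(D_1\cup D_2)=S(S(D_1)\cup S(D_2))$, also when $D_1$ and $D_2$ share key–weight pairs.*
4. *It can be computed in $O(n+k\log n\log k)$ expected operations.*

*Proof.* Let $p_i$ be the value of $p$ when the $i$th key is reached, and let $a_i$ be the multiplicity of that key. Given the earlier keys, $a_i$ has mean $1$ and second moment $1/p_i$. So the multiplicities are uncorrelated. Also $\mathsf E[1/p_{i+1}\mid p_i]=1/p_i+1/k$, which gives $\mathrm{var}[a_i]=(i-1)/k$. This proves part 1.

Next, $\mathsf E[p_{i+1}\mid p_i]=p_i-p_i^2/(k+1)$. By Jensen's inequality, $\bar p_i=\mathsf E[p_i]$ satisfies $\bar p_{i+1}\le\bar p_i-\bar p_i^2/(k+1)$. Hence $1/\bar p_{i+1}\ge1/\bar p_i+1/(k+1)$, and part 2 follows from $\bar p_1=1$.

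For part 3, let $D\subseteq D'$. At every position in the order, the scan of $D'$ has sampled at least as many keys as the scan of $D$. Indeed, when the counts are equal, a key of $D$ is taken by both scans or by neither, and otherwise the smaller count can at most catch up. Hence $S(D')\cap D\subseteq S(D)$, and
$$S(D_1\cup D_2)\subseteq S(D_1)\cup S(D_2)\subseteq D_1\cup D_2 .$$
Deleting unsampled keys does not change a scan, so part 3 follows.

For part 4, split the keys into blocks of ranks $[2^j,2^{j+1})$ by repeated linear-time selection, in $O(n)$ total time. On reaching block $j$, discard its keys with $u_x>p_{2^j}$, then sort and scan the rest. In expectation at most $2^j\bar p_{2^j}\le k+1$ keys remain. The total cost is $O(n+k\log^2n)$. This is $O(n)$ if $k\le\sqrt n$, and otherwise $\log n\le2\log k$. ∎

To guarantee (1), the sample of [1] uses the parameter $k+1$. With distinct weights it then keeps the $i$th key with probability $\min\{1,(k+1)/i\}$. Our probability is strictly smaller for every $i\ge2$, and is within a factor $1+1/k$ of the least possible.

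**Example 6.2.** For ten distinct weights and $k=3$, the bottom-$k$ sample has expected size $7.38$. Algorithm 2 has expected size at most $5.39$, and the offline optimum is $4.04$.

## 7 The universal capping sample

Let $F$ consist of the functions $\min\{c,w\}$ for $c>0$, and let the weights lie in $[1,R]$. The expected size bound in [1] is $ek\ln R$.

**Theorem 7.1.** *For capping functions, $\sup_Dh(D)=1+\frac14\ln R$. Consequently, there is a composable sample satisfying (1) with at most $1+(K+1)(1+\frac14\ln R)$ keys. As $n\to\infty$, expected size $k(1+\frac14\ln R)$ is necessary.*

*Proof.* Let $G(c)=\sum_y\min\{c,w_y\}$. Both $G(c)$ and $c/G(c)$ are nondecreasing, so $s_x=w_x/G(w_x)$. Define
$$\alpha(c)=\frac{c\,|\{y:w_y>c\}|}{G(c)} .$$
Then $\alpha=1$ for $c<1$, and $\alpha=0$ for $c\ge R$. At a weight $w$, the function $\alpha$ jumps down by the sum of $s_x$ over the keys of weight $w$. Between weights, $G'(c)=|\{y:w_y>c\}|$, and so $d\alpha/d\ln c=\alpha(1-\alpha)$. The jumps add up to $h(D)$. Therefore
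$$h(D)=1+\int_1^R\alpha(c)\big(1-\alpha(c)\big)\,\frac{dc}c\le1+\tfrac14\ln R .$$

For tightness, place the weights on a geometric grid from $1$ to $R$. Going upward, choose the fraction of keys at each grid point so that $\alpha$ jumps to $1/2$, and put the remaining keys at $R$. As the grid is refined, $\alpha$ tends to $1/2$ uniformly on $[1,R)$. The fractions can be approximated by rationals. The two consequences follow from Theorem 4.1 and (3). ∎

## 8 Conclusion

For every family of objectives, requiring composability increases the worst-case size of a multi-objective sample by at most a factor $1+O(k^{-1/2})$, plus one key. We do not know whether the factor can be reduced to $1+O(1/k)$ in general, as it can in expectation for monotone functions.

Bottom-$k$ samples retain one advantage. They allow a key to occur repeatedly, with its weight taken to be the maximum. Algorithm 1 requires the pieces to have disjoint keys, and Algorithm 2 allows repetitions only with the same weight. It remains open whether optimal size is attainable for every family when keys repeat.
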